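# On the Smallest Group Models for Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Chong showed that every information lattice on a finite sample space is mirrored by a lattice of subgroups of a symmetric group, and that log-indices of such subgroups approximate its entropies. We ask whether other finite groups can do better. Qualitatively, we prove that for all sufficiently large $m$, a finite group whose subgroup lattice contains the lattice of all partitions of $m$ points has order at least $m!$, with equality only for the symmetric group. Quantitatively, we consider the worst distribution on $m$ points and approximate all entropies of the lattice, including those of common information. For fixed $m\ge5$ and $t\to\infty$, the least additive error with which log-indices can match $t$ times the entropies lies between $(m-4-o(1))\log t$ and $(m-1+o(1))\log t$. For fixed accuracy $\epsilon$ and $m\to\infty$, the least possible value of $\log|G|$ is asymptotic to $m(\log m)^2/\epsilon$, and symmetric groups attain this asymptotic value. Four information elements suffice for all the lower bounds.

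## I. Introduction

Shannon [1] proposed that pieces of information form a lattice under the operations of joint and common information. Chan and Yeung [2] later showed that joint entropies are limits of scaled log-indices of subgroups. Li and Chong [3] brought the two ideas together. Their General Isomorphism Theorem represents every information lattice on $m$ sample points by subgroups of $S_m$. Their approximation theorem recovers the entropies of the whole lattice from subgroups of a larger symmetric group.

### A. How Large Must the Group Be?

Both constructions use very large groups, and the cost is sometimes avoidable. For example, the five information elements on three sample points form the same lattice as the five subgroups of the Klein group, which has order $4<3!$. One might hope for much greater savings on larger sample spaces. We show that in the worst case there is little or nothing to gain.

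- **Isomorphism (Theorem 1).** For all sufficiently large $m$, the unique smallest group that represents the full information lattice on $m$ points is $S_m$.
- **Error (Theorem 2).** For fixed $m\geq5$ and a large scale $t$, symmetric groups give additive error at most $(m-1+o(1))\log t$. For a suitable distribution, which depends on $t$, every finite group has error at least $(m-4-o(1))\log t$.
- **Order (Theorem 3).** For fixed accuracy and $m\to\infty$, symmetric groups minimize the worst-case value of $\log|G|$ up to a factor $1+o(1)$.

The three results have one source. If the indicator of a single sample point corresponds to a subgroup of small index, then common information forces the other subgroups to be nearly normal. Normal subgroups, in turn, are too restricted to model the lattice.

### B. Earlier Work

The embedding of partition lattices in subgroup lattices goes back to Birkhoff [4]. Pudlák and Tůma [5] proved that every finite lattice embeds in a finite partition lattice, and hence in the subgroup lattice of a finite group. In the other direction, a maximal chain of partitions gives $|G|\ge2^{m-1}$. Boolean lattices of subgroups are related to independent sets of group elements [6], and Whiston [7] bounded the size of such sets in symmetric groups. His theorem bounds the degree of a permutation group containing our lattice, but not its order. We know of no earlier determination of the least order.

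Work on the limits of group models has concentrated on particular classes of groups or subgroups; see, for example, [8], [9]. Our lower bounds apply to all finite groups. We know of no earlier such bound for the error in [3].

Several ingredients are borrowed. The upper bounds are the method of types, as in [2], [3]. The derivation of the Ingleton inequality from an extractable common information is from [10], and the four-point distribution violating it is classical [11]. Showing that a subgroup is normal by testing it against generating subgroups is a standard device, familiar from work on the Sims conjecture [12].

### C. Organization

Section II fixes notation and derives normality from common information. Section III treats the isomorphism theorem, and Section IV the approximation theorem. Section V discusses what remains open. The longer proofs are in the appendices.

## II. Information Lattices and Their Group Models

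### A. Partitions and Young Subgroups

Throughout, groups are finite and logarithms are to base 2. The sample space $\Omega$ has $m$ points. When every point has positive probability, the information elements are the partitions of $\Omega$. They form a lattice $\Pi(\Omega)$, which we order by refinement. Thus $\sigma\wedge\tau$ is the joint information and $\sigma\vee\tau$ is the common information of Gács and Körner [13]. This reverses the order used in [3], so that $\wedge$ corresponds to intersection of subgroups and $\vee$ to generation.

The finest and coarsest partitions are $\hat0$ and $\hat1$. For $C\subseteq\Omega$, let $\theta_C$ be the partition in which $C$ is one part and all other points are singletons, with $\theta_\emptyset=\hat0$. We abbreviate $C\setminus\{u\}$ to $C-u$.

**Definition 1.** An *embedding* of $\Pi(\Omega)$ in a group $G$ is an injective map $\pi\mapsto G_\pi$ into the subgroups of $G$ such that
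$$G_{\sigma\wedge\tau}=G_\sigma\cap G_\tau,\qquad G_{\sigma\vee\tau}=\langle G_\sigma,G_\tau\rangle .$$

The embedding in [3] sends $\pi$ to the *Young subgroup* $S_\pi\le\mathrm{Sym}(\Omega)$, which consists of the permutations preserving each part of $\pi$.

Strietz and Zádori proved that $\Pi(\Omega)$ is generated by four elements for every $m\ge5$; see [14]. So the full lattice is already the information lattice of four random variables.

### B. Common Information Forces Normality

The *core* of a subgroup $E$ in a group $F$ is the kernel of the action of $F$ on the cosets of $E$. It is normal in $F$, lies in $E$, and has index at most $[F:E]!$.

**Proposition 1.** Suppose that $\pi\mapsto G_\pi$ satisfies $G_{\sigma\wedge\tau}=G_\sigma\cap G_\tau$. Let $u\in C\subseteq\Omega$ with $|C|\ge2$, and let $N$ be the core of $G_{\theta_{C-u}}$ in $G_{\theta_C}$. Let $\xi\le\theta_{C-u}$. For each part $B\subseteq C-u$ of $\xi$, obtain $\xi^B$ from $\xi$ by merging $u$ into $B$. Then $\bigvee_B\xi^B=\theta_C$, and every $G_{\xi^B}$ normalizes $N\cap G_\xi$.

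*Proof.* Every point of $C-u$ shares a part with $u$ in some $\xi^B$, and each $\xi^B\le\theta_C$. This gives the first claim. Since $G_{\xi^B}\le G_{\theta_C}$, the subgroup $N\cap G_{\xi^B}$ is normal in $G_{\xi^B}$. It equals $N\cap G_\xi$, because $N\le G_{\theta_{C-u}}$ and $\xi^B\wedge\theta_{C-u}=\xi$. ∎

For an embedding with $m\geq 2$ and $G=G_{\hat1}$, we write
$$E_u=G_{\theta_{\Omega-u}},\qquad N_u=\text{the core of }E_u\text{ in }G .$$
The subgroup $E_u$ represents the indicator of the point $u$.

**Proposition 2.** For every such embedding, every $u$ and every $\pi$, the subgroup $N_u\cap G_\pi$ is normal in $G$.

*Proof.* Put $\xi=\pi\wedge\theta_{\Omega-u}$, so that $N_u\cap G_\pi=N_u\cap G_\xi$. Apply Proposition 1 with $C=\Omega$. The subgroups $G_{\xi^B}$ generate $G$. ∎

## III. The Smallest Group in the Isomorphism Theorem

By Proposition 2, if $N_u$ has small index, then the whole embedding is close to a system of normal subgroups. The next proposition excludes this when all the indices $[G:E_x]$ are at most $m$.

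**Proposition 3.** Let $m\ge2$. Consider an embedding with $G=G_{\hat1}$ and $[G:E_x]\le m$ for all $x\in\Omega$. Then for every $u\in\Omega$,
$$\log[G:N_u]\ \ge\ \frac{m}{2000(\log m)^8}.$$

The proof, in Appendix A, counts normal subgroups along the lines of a random four-dimensional grid.

**Theorem 1 (Minimal Isomorphism Theorem).** There is an $m_0$ with the following property. For $m\ge m_0$, every embedding of $\Pi(\Omega)$ in a finite group $G$ satisfies
$$[G_{\hat1}:G_{\hat0}]\ge m!.$$
Equality holds if and only if $G_{\hat0}$ is normal in $G_{\hat1}$ and some isomorphism $G_{\hat1}/G_{\hat0}\to\mathrm{Sym}(\Omega)$ carries each $G_\pi/G_{\hat0}$ onto $S_\pi$. In particular, $|G|\ge m!$, with equality only when $G\cong S_m$.

Proposition 3 already gives $\log|G|\ge m\log m-O(m\log\log m)$. To reach the exact value, we show that either some $E_x$ has index greater than $m$, or all the cores $N_x$ coincide. In the second case Whiston's theorem identifies the quotient. This is the only step that depends on the classification of finite simple groups. The details are in Appendix B.

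## IV. The Smallest Error in the Approximation Theorem

### A. Measuring the Error

Let $P$ be a distribution with full support on $\Omega$, and let $\mathbf M=(\pi_1,\dots,\pi_n)$ be information elements. A *group model* for $\mathbf M$ is any list $\mathbf G=(G_1,\dots,G_n)$ of subgroups of a finite group $G$. A *lattice term* $T$ is an expression built from $n$ variables with $\wedge$ and $\vee$. It can be evaluated at $\mathbf M$ and at $\mathbf G$.

**Definition 2.** The *error at scale* $t>0$ is
$$\mathrm{err}_t=\sup_T\ \bigl|\log[G:T(\mathbf G)]-t\,H(T(\mathbf M))\bigr| .$$
The model has *accuracy* $\epsilon$ if $\mathrm{err}_t\le\epsilon t$ for some $t>0$.

The approximations in [3] have this form, with isomorphic lattices and with $t$ equal to the degree of the symmetric group. We allow any scale and do not require isomorphism, which makes our lower bounds stronger.

**Definition 3.** Let $\Delta_m(t)$ be the supremum, over all $P$ and $\mathbf M$ on $m$ points, of the infimum of $\mathrm{err}_t$ over all group models. Let $\gamma_m(\epsilon)$ be the supremum, over the same $P$ and $\mathbf M$, of the least $\log|G|$ among models of accuracy $\epsilon$.

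We first record what symmetric groups achieve.

**Proposition 4.** Let $t\ge m$. Every $P$ and $\mathbf M$ have a model in a symmetric group of degree less than $t+m$ that generates an isomorphic lattice and satisfies $\mathrm{err}_t\le(m-1)\log t+3m$.

*Proof.* Replace each $x\in\Omega$ by $d_x=\lceil tP(x)\rceil\ge1$ points, and take the Young subgroups of the enlarged partitions. This is an embedding in $S_d$, where $d=\sum_x d_x<t+m\le2t$.

Fix $\pi$. For positive weights $y=(y_x)$, put $y_B=\sum_{x\in B}y_x$ and
$$\Phi(y)=\sum_{B\in\pi}y_B\log(y_\Omega/y_B).$$
Then $\Phi(tP)=tH(\pi)$. The index of the subgroup for $\pi$ is a multinomial coefficient. By the standard bounds on type classes [15], its logarithm lies between $\Phi((d_x))-(m-1)\log(d+1)$ and $\Phi((d_x))$.

Between $tP$ and $(d_x)$ we have $0\le\partial\Phi/\partial y_x\le\log(2t/y_x)$. Rounding up one coordinate therefore adds at most $\int_0^1\log(2t/s)\,ds=\log(2et)$ to $\Phi$. For the most probable point it adds at most $\log(2m)$. Hence the error is at most $(m-1)\log(2et)+\log(2m)\le(m-1)\log t+3m$. ∎

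### B. The Cost of Improbable Points

The *Ingleton violation* of four random variables is
$$v=I(X_1;X_2)-I(X_1;X_2|X_3)-I(X_1;X_2|X_4)-I(X_3;X_4).$$
Normal subgroups always give $v\le0$. General random variables do not. Let $X_3,X_4$ be independent fair bits, and let $X_1,X_2$ be their minimum and maximum. On this four-point space the last three terms vanish, and
$$v=\tfrac52-\tfrac32\log3>0.12. \tag{1}$$

Now add $r$ points of negligible probability to such a space. They have almost no entropy, yet the next proposition shows that their subgroups must have large index.

**Proposition 5.** Let $\Omega=\Omega_0\sqcup R$ with $|R|=r\ge1$. Let $H_0$ denote entropy under a distribution supported on $\Omega_0$, and let four partitions of $\Omega_0$ have Ingleton violation $v$ under this distribution. Suppose that $\mathbf M$ generates $\Pi(\Omega)$ and that a group model satisfies
$$\bigl|\log[G:T(\mathbf G)]-t\,H_0(T(\mathbf M))\bigr|\le\delta$$
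for all terms $T$. Then there is an integer $K\ge1$ such that
$$r\log K\le\delta\qquad\text{and}\qquad tv\le15\delta+5\log K!. \tag{2}$$

The proof is in Appendix C.

### C. Limits of Subgroup Approximation

**Theorem 2.** For each fixed $m\ge5$ and all sufficiently large $t$,
$$(m-4)(\log t-\log\log t-7)\ \le\ \Delta_m(t)\ \le\ (m-1)\log t+3m .$$
The lower bound is witnessed by four information elements and a full-support distribution depending on $t$.

Thus the error is unbounded already on five sample points. Theorem 3 determines the leading constant when $m$ grows.

**Theorem 3.** For each fixed $\epsilon>0$, as $m\to\infty$,
$$\gamma_m(\epsilon)=(1+o(1))\,\frac{m(\log m)^2}{\epsilon}.$$
The upper bound is attained by symmetric groups. The lower bound is witnessed by four information elements and a full-support distribution depending only on $m$.

Both theorems are proved in Appendix D.

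## V. Discussion

Symmetric groups enter the theory of [2], [3] as a convenient way to count sequences of a given type. Once common information must also be represented, they are asymptotically optimal for approximation in the senses of Theorems 2 and 3. For exact representation of a large full lattice, they are the unique smallest groups.

The results have three limitations. First, our proof gives a very large $m_0$ in Theorem 1. Some threshold is needed, as the case $m=3$ shows, but we do not know the least one. Second, Theorem 2 places the coefficient of $\log t$ between $m-4$ and $m-1$ without determining it. Third, Theorems 2 and 3 are worst-case statements whose proofs use common information and points of small probability. They do not decide whether a logarithmic error is necessary for one fixed distribution as $t\to\infty$, or for joint entropies alone.

## Appendix A: Proof of Proposition 3

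Put $N=N_u$ and $D=\log[G:N]$. Since $E_u\ne G$, we have $D\ge1$. Set
$$b=\lceil2D\rceil\le3D,\qquad c=\lfloor m/b\rfloor .$$
It suffices to prove $c<625(\log m)^8$, for then $m<(c+1)b\le2000D(\log m)^8$. Suppose instead that $c\ge625(\log m)^8$.

**Step 1: Normal subgroups for pairs of cells.** By Proposition 2, the groups
$$W_\pi=(N\cap G_\pi)/(N\cap G_{\hat0})$$
are normal in $W=W_{\hat1}$. They satisfy $W_\sigma\cap W_\tau=W_{\sigma\wedge\tau}$ and $W_{\hat0}=1$.

Choose disjoint cells $Z_1,\dots,Z_c\subseteq\Omega$ of size $b$. Label the points of $Z_i$ as $(i,1),\dots,(i,b)$. For $i\ne j$, let $\mu_{ij}$ be the partition that pairs $(i,a)$ with $(j,a)$ for every $a$ and has singletons elsewhere. Put
$$V_{ij}=W_{\mu_{ij}},\qquad L_i=W_{\theta_{\Omega\setminus Z_i}}=\bigcap_{x\in Z_i}W_{\theta_{\Omega-x}} .$$

There is a chain of length $b$ from $\hat0$ to $\mu_{ij}$, so $[G_{\mu_{ij}}:G_{\hat0}]\ge2^b$. Intersecting with $N$ loses a factor of at most $2^D$. Hence
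$$\log|V_{ij}|\ge b-D\ge b/2 .$$
The hypothesis gives $[W:L_i]\le m^b$. Taking meets of partitions gives
$$V_{ij}\cap L_i=1,\qquad V_{ij}\le L_k\quad(k\ne i,j).$$
Finally, put $Z=\bigcup_iZ_i$. Every product of the $V_{ij}$ lies in $W_{\theta_Z}$, and so intersects $\bigcap_iL_i=W_{\theta_{\Omega\setminus Z}}$ trivially.

**Step 2: Local and global sizes.** For $F\subseteq\{1,\dots,c\}\setminus\{i\}$, let $w_i(F)$ be the logarithm of the order of the image of $\prod_{j\in F}V_{ij}$ in $W/L_i$. These functions are subadditive in $F$, and
$$w_i(\{j\})\ge b/2,\qquad w_i(F)\le b\log m. \tag{3}$$

For a graph $\Gamma$ on $\{1,\dots,c\}$, let $\Gamma(i)$ be the set of neighbors of $i$, and put $U_\Gamma=\prod_{ij\in\Gamma}V_{ij}$. We claim that
$$\tfrac12\sum_iw_i(\Gamma(i))\ \le\ \log|U_\Gamma|\ \le\ \sum_iw_i(\Gamma(i)). \tag{4}$$

For the upper bound, $U_\Gamma$ embeds in $\prod_iW/L_i$ by Step 1. Its image in the $i$th factor has order $2^{w_i(\Gamma(i))}$.

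For the lower bound, let $U_i$ be the product over the edges within $\{1,\dots,i\}$. Since $U_{i-1}\le L_i$, the quotient $U_i/U_{i-1}$ maps onto $U_iL_i/L_i$. Summing over $i$ gives
$$\log|U_\Gamma|\ge\sum_iw_i(\{j\in\Gamma(i):j<i\}).$$
Reversing the order of the cells gives the same inequality with $j>i$. Add the two and use subadditivity.

**Step 3: A random grid.** Let $w(s)$ be the average of $w_i(F)$ over all $i$ and all $s$-element sets $F$ not containing $i$.

Let $s\ge1$ with $(s+1)^4\le c$. Place the grid $\{0,\dots,s\}^4$ in $\{1,\dots,c\}$ by a uniformly random injection. For $1\le k\le4$, let $\Gamma_k$ connect the grid points that differ only in coordinate $k$. Let $\Gamma=\bigcup_k\Gamma_k$.

For $A\subseteq\{1,2,3,4\}$, let $\rho_A$ be the partition that puts $(i,a)$ and $(j,a)$ together whenever $i,j$ are grid points agreeing outside the coordinates in $A$. All other points are singletons. Then $U_{\Gamma_k}\le W_{\rho_A}$ for $k\in A$, and $\rho_A\wedge\rho_{A'}=\hat0$ for disjoint $A,A'$. Therefore $U_\Gamma$ is the direct product of the four groups $U_{\Gamma_k}$. By (4),
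$$\sum_iw_i(\Gamma(i))\ \ge\ \sum_{k=1}^4\log|U_{\Gamma_k}|\ \ge\ \frac12\sum_{k=1}^4\sum_iw_i(\Gamma_k(i)).$$
Each grid point has $4s$ neighbors in $\Gamma$ and $s$ neighbors in each $\Gamma_k$. Taking expectations gives
$$w(4s)\ge2w(s). \tag{5}$$

Choose an integer $\ell$ with $\log m<2^\ell\le2\log m$. Then $(4^\ell+1)^4\le625(\log m)^8\le c$, so (5) applies to $s=1,4,\dots,4^\ell$. Hence
$$w(4^{\ell+1})\ge2^{\ell+1}w(1)\ge2^\ell b>b\log m ,$$
contradicting (3). ∎

## Appendix B: Proof of Theorem 1

Replace $G$ by $G_{\hat1}$. A set of group elements is *independent* if none of them lies in the subgroup generated by the others. We use the following result.

**Whiston's theorem [7].** *An independent subset of $S_K$ has at most $K-1$ elements. If it has exactly $K-1$ elements, then it generates $S_K$.*

**Step 1: A first lower bound.** Consider an embedding on $k\ge2$ points, and put $K=\max_x[G:E_x]$. If $K\le k$, then Proposition 3 gives
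$$\frac{k}{2000(\log k)^8}\le\log K!\le K\log k .$$
So $K\ge k/(2000(\log k)^9)$, and this also holds when $K>k$.

The partitions below $\theta_{\Omega-x}$ form the partition lattice on $k-1$ points. It is embedded with top $E_x$ and bottom $G_{\hat0}$. Removing one point at a time therefore gives
$$\log[G:G_{\hat0}]\ \ge\ \log\frac{m!}{(2000(\log m)^9)^{m-1}}\ =\ m\log m-O(m\log\log m). \tag{6}$$

**Step 2: If all the indices are at most $m$, the cores coincide.** Assume that $m$ is large and $[G:E_x]\le m$ for all $x$.

By Proposition 2, $N_u\cap E_x$ is normal in $G$. It therefore equals $N_u\cap N_x$. Consequently, the image of $N_u$ in the transitive permutation group $G/N_x$ has trivial point stabilizers. This image is a semiregular normal subgroup, of order
$$q_{ux}=[N_u:N_u\cap N_x].$$

Choose $u,x$ so that $q=q_{ux}$ is largest. Call the corresponding image $Q$, and put $K=[G:E_x]$. The centralizer of $Q$ in $S_K$ has order $q^{K/q}(K/q)!\le K^{K/q}$. Also $|\mathrm{Aut}(Q)|\le q^{\log q}$, since $Q$ is generated by at most $\log q$ elements. As $G/N_x$ normalizes $Q$, we obtain
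$$\log[G:N_x]\le\frac mq\log m+(\log m)^2. \tag{7}$$
Comparing (7) with Proposition 3 gives $q\le4000(\log m)^9$ for large $m$.

The group $N_x/\bigcap_yN_y$ embeds in $\prod_yN_x/(N_x\cap N_y)$, so its order is at most $q^m$. Moreover, $\bigcap_yN_y\le\bigcap_yE_y=G_{\hat0}$. If $q\ge2$, then (7) gives
$$\log[G:G_{\hat0}]\le\tfrac12m\log m+O(m\log\log m),$$
which contradicts (6) for large $m$. Thus $q=1$. All the cores equal one normal subgroup $N$, and $N\le G_{\hat0}$.

**Step 3: Identifying the quotient.** Keep the assumptions of Step 2 and fix $z\in\Omega$. For each $y\ne z$, choose
$$g_y\in G_{\theta_{\{y,z\}}}\setminus G_{\hat0}.$$
Then $g_y\notin E_y$, because $\theta_{\{y,z\}}\wedge\theta_{\Omega-y}=\hat0$. On the other hand, $g_{y'}\in E_y$ for all $y'\ne y,z$. Since $N\le E_y$, the images of these $m-1$ elements are independent in $G/N$.

For each $x$, the group $G/N$ acts faithfully on the at most $m$ cosets of $E_x$. Whiston's theorem gives $[G:E_x]=m$ and $G/N\cong S_m$.

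For $m>6$, the subgroups of index $m$ in $S_m$ are its point stabilizers. The $m$ subgroups $E_x$ are distinct, so we can identify $G/N$ with $\mathrm{Sym}(\Omega)$ in such a way that $E_x/N$ is the stabilizer of $x$. Intersections give $G_{\theta_C}/N=S_{\theta_C}$ for every $C$. Generation then gives $G_\pi/N=S_\pi$ for every $\pi$. In particular, $G_{\hat0}=N$.

**Step 4: Induction.** We have found an $m_1\geq 3$ such that, for $m\ge m_1$, every embedding satisfies one of the following:

- (a) some $[G:E_x]$ is at least $m+1$;
- (b) it is the Young embedding modulo $G_{\hat0}$, and $[G:G_{\hat0}]=m!$.

Let $\lambda(m)>0$ be the least value of $[G:G_{\hat0}]/m!$ over all embeddings on $m$ points. For $m\ge m_1$, these alternatives give
$$\lambda(m)\ge\min\Bigl\{1,\ \frac{m+1}{m}\lambda(m-1)\Bigr\}.$$
By induction,
$$\lambda(m)\ge\min\Bigl\{1,\ \frac{m+1}{m_1}\lambda(m_1-1)\Bigr\}.$$
Hence $\lambda(m)\ge1$ for all sufficiently large $m$. Once $\lambda(m-1)\ge1$, case (a) gives $[G:G_{\hat0}]\ge(m+1)(m-1)!>m!$. So equality occurs exactly in case (b). ∎

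## Appendix C: Proof of Proposition 5

**Step 1: One subgroup for each partition.** Say that a subgroup is *attached* to $\pi$ if it equals $T(\mathbf G)$ for a term $T$ with $T(\mathbf M)=\pi$. Every partition has an attached subgroup. If $X$ and $Y$ are attached to $\sigma$ and $\tau$, then $X\cap Y$ is attached to $\sigma\wedge\tau$, and $\langle X,Y\rangle$ is attached to $\sigma\vee\tau$.

Since $G$ is finite, each $\pi$ has a largest attached subgroup $G_\pi$. If $\sigma\le\tau$, then $\langle G_\sigma,G_\tau\rangle$ is attached to $\tau$, so $G_\sigma\le G_\tau$. For arbitrary $\sigma,\tau$, this monotonicity and the maximality of $G_{\sigma\wedge\tau}$ give
$$G_{\sigma\wedge\tau}=G_\sigma\cap G_\tau .$$
Thus Proposition 1 applies.

**Step 2: A point of small index.** Write $R=\{u_1,\dots,u_r\}$. For $0\le j\le r$, put
$$C_j=\Omega\setminus\{u_1,\dots,u_j\},\qquad F_j=G_{\theta_{C_j}} .$$
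Since $\Omega_0\subseteq C_j$, we have $H_0(\theta_{C_j})=0$. Every subgroup attached to $\theta_{C_j}$ therefore has index at most $2^\delta$ in $G$.

In particular, $[F_0:F_r]\le2^\delta$. Choose $j\ge1$ so that $K=[F_{j-1}:F_j]$ satisfies $r\log K\le\delta$. Let $N$ be the core of $F_j$ in $F_{j-1}$.

**Step 3: Four normal subgroups.** Extend the four given partitions to partitions $\xi_1,\dots,\xi_4$ of $\Omega$ by making the points of $R$ singletons. Apply Proposition 1 to each $\xi_i$, with $C=C_{j-1}$ and $u=u_j$. It shows that the subgroup
$$J_i=\langle G_{\xi_i^B}:B\rangle$$
is attached to $\theta_{C_{j-1}}$ and normalizes $N\cap G_{\xi_i}$.

The intersection $J=\bigcap_iJ_i$ is also attached to $\theta_{C_{j-1}}$. Hence $J\le F_{j-1}$ and $[G:J]\le2^\delta$. Put $A=N\cap J$ and $A_i=A\cap G_{\xi_i}$. Each $A_i$ is normal in $A$, and
$$\log[G:A]\le\delta+\log K!.$$

For nonempty $S\subseteq\{1,2,3,4\}$, put $\xi_S=\bigwedge_{i\in S}\xi_i$ and $h_S=\log[A:A\cap G_{\xi_S}]$. We have
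$$\log[G:G_{\xi_S}]-\log[G:A]\le h_S\le\log[G:G_{\xi_S}],$$
and so
$$tH_0(\xi_S)-2\delta-\log K!\ \le\ h_S\ \le\ tH_0(\xi_S)+\delta. \tag{8}$$

**Step 4: The Ingleton inequality.** Choose a uniformly random element of $A$, and let $X_i$ be its coset of $A_i$. The joint entropies of these variables are the numbers $h_S$.

By normality, $A_1A_2$ is a subgroup, of order $|A_1||A_2|/|A_1\cap A_2|$. Its coset variable $Y$ is a function of $X_1$ and also of $X_2$, and $H(Y)=I(X_1;X_2)$. Therefore
$$
\begin{aligned}
I(X_1;X_2)&\le H(Y|X_3)+H(Y|X_4)+I(X_3;X_4)\\
&\le I(X_1;X_2|X_3)+I(X_1;X_2|X_4)+I(X_3;X_4).
\end{aligned}
$$
Equivalently,
$$h_1+h_2+h_{34}+h_{123}+h_{124}\le h_{12}+h_{13}+h_{14}+h_{23}+h_{24}.$$
Use the lower bound in (8) on the five terms on the left, and the upper bound on the five terms on the right. This gives $tv\le15\delta+5\log K!$. ∎

## Appendix D: Proofs of Theorems 2 and 3

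In both lower bounds, let $\mathbf M$ consist of four generators of $\Pi(\Omega)$. Given a distribution on $\Omega_0$ and $\eta>0$, continuity provides a full-support distribution $P$ on $\Omega$ with
$$|H(\pi)-H_0(\pi)|\le\eta\quad\text{for all }\pi .$$
Proposition 5 then applies to every group model, with any $\delta\ge\mathrm{err}_t+t\eta$.

*Proof of Theorem 2.* The upper bound is Proposition 4.

For the lower bound, let $\Omega_0$ be the four-point space in (1), so that $r=m-4$. Take $\eta=1/t$ and $\delta=\mathrm{err}_t+1$. If $\delta>r\log t$, we are done.

Otherwise, (2) gives $K\le t$, and hence $\log K!\le K\log t$. For large $t$ we also have $15\delta\le0.04t$. The second inequality in (2) now gives $5K\log t\ge0.08t$, so
$$K\ge\frac{t}{64\log t}.$$
The first inequality in (2) yields $\delta\ge r(\log t-\log\log t-6)$. Since $r\ge1$, the claimed bound on $\mathrm{err}_t=\delta-1$ follows. ∎

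*Proof of Theorem 3.* For the upper bound, fix $\alpha>0$ and put $t=(1+\alpha)m(\log m)/\epsilon$. For large $m$, Proposition 4 gives
$$\mathrm{err}_t\le(1+o(1))m\log m\le\epsilon t .$$
The group satisfies
$$\log|G|\le(t+m)\log(t+m)=(1+\alpha+o(1))\frac{m(\log m)^2}{\epsilon}.$$
Now let $\alpha\to0$.

For the lower bound, put $k=\lfloor\frac12\log(m/\log m)\rfloor$. Let $\Omega_0$ carry $k$ independent copies of the four-point example. Then
$$v\ge0.12k,\qquad H_0(\hat0)=2k=(1-o(1))\log m,\qquad r=m-4^k=(1-o(1))m .$$
Take $\eta=1/m$, and put $\epsilon'=\epsilon+\eta$.

Consider any model with $\mathrm{err}_t\le\epsilon t$ for some $t>0$, and apply Proposition 5 with $\delta=\epsilon't$. For large $m$ we have $v\ge20\epsilon'$, so (2) gives $\log K!\ge\delta>0$. In particular, $K\ge2$. Moreover,
$$K\log K\ge\log K!\ge\delta\ge r\log K,$$
so $K\ge r$. Hence $t=\delta/\epsilon'\ge r(\log r)/\epsilon'$.

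Finally, evaluating a term that represents $\hat0$ gives
$$\log|G|\ \ge\ t(2k-\epsilon')\ \ge\ (1-o(1))\frac{m(\log m)^2}{\epsilon}.\qquad∎$$
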